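\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\title{A phase transition in the rate of the rank-based estimator for
$k$-monotone densities and Archimedean copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the rate of convergence of the Genest--Ne\v{s}lehov\'a--Ziegel estimator
of the $k$-monotone density that generates an Archimedean copula in dimension
$d=k+1$. Under a condition met by the standard families, it is root-$n$ consistent
for $3\le d\le 6$. For $d\ge 8$ this fails even at independence, where the error is
$n^{-1+\cos(2\pi/k)+o_P(1)}$.
\end{abstract}

\section{Introduction}

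A density on $(0,\infty)$ is $k$-monotone if it is a scale mixture of the
$\mathrm{Beta}(1,k)$ law. With mixing distribution $G$, the density and its
survival function are
\[
f(x)=\int\frac kr\Big(1-\frac xr\Big)_+^{k-1}dG(r),\qquad
S(x)=\int\Big(1-\frac xr\Big)_+^{k}dG(r).
\]
Such a mixture can be observed directly, through a sample from $f$. It can also be
observed through multivariate ranks. Put $d=k+1$ and $X=R\Theta$, where $R\sim G$
and $\Theta$ is independent of $R$ and uniform on the unit simplex of
$\mathbb{R}^d$. By \cite[Section~3]{MN}, $\P(X>x)=S(x_1+\dots+x_d)$ for $x\ge0$,
inequalities between vectors being coordinatewise. Applying $S$ to each coordinate
of $X$ gives a vector $U$ with distribution function
\[
C(u)=S\big(S^{-1}(u_1)+\dots+S^{-1}(u_d)\big),
\]
and every $d$-dimensional Archimedean copula arises in this way. The distribution
function $K$ of $V=C(U)=S(R)$ is called the Kendall distribution. Neither $C$ nor
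$K$ changes when $G$ is rescaled.

Given independent copies $U_1,\dots,U_n$ of $U$, let
\[
N_i=\#\{l:U_l<U_i\},\qquad W_i=\frac{N_i}{n+1},\qquad
K_n(w)=\frac1n\#\{i:W_i\le w\}.
\]
These quantities depend only on ranks. The estimator of Genest, Ne\v{s}lehov\'a and
Ziegel \cite{GNZ} is the mixing distribution $\hat G_n$ whose Kendall distribution
is $K_n$. If $K_n$ has masses $\pi_j$ at $0=w^{(1)}<w^{(2)}<\cdots$, then
$\hat G_n$ has the same masses at the points $r_1>r_2>\cdots$ determined, up to
scale, by
\begin{equation}\label{rec}
\sum_{l<j}\pi_l(1-r_j/r_l)^k=w^{(j)}.
\end{equation}
This recursion is solvable because $K_n(w-)>w$ at every positive atom $w$. We write
$\hat S_n$ and $\hat C_n$ for the survival function and the copula defined by
$\hat G_n$.

The two ways of observing the mixture have parallel histories. For direct
observations, Seregin \cite{Ser} extended uniqueness of the maximum likelihood
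estimator from $k\le3$ to all $k$; its mixing distribution, like $\hat G_n$, has at
most $n$ atoms. Its rates of convergence are studied in \cite{BW}. For ranks, the
fact that $K$ determines $C$ was proved in \cite{GR} for $d=2$, in \cite{GNZ} for
$d=3$, and recently by Dietrich \cite{Die} for all $d$. Consistency of the
estimator, given this uniqueness, is treated in \cite{GNZ}. We know of no rate of
convergence for $d\ge3$. Since $\sqrt n(K_n-K)$ converges weakly under regularity
conditions \cite{BGGR}, one would expect the rate $n^{-1/2}$. We show that this is
correct in low dimensions and wrong in high ones.

We assume throughout that $k\ge2$ and that the true $K$ satisfies the following
condition.
\begin{itemize}
\item[(R)] $K(0)=0$, $K$ is continuously differentiable on $(0,1]$, $K'(1)<1$, and
\[
\frac{wK'(w)}{K(w)}\to1,\qquad \frac{K(w)}{w}\to\kappa\in(1,\infty]
\qquad\text{as }w\downarrow0 .
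\]
\end{itemize}
Define $h\ge0$ by $\prod_{j=1}^k(1+1/(jh))=\kappa$, with $h=0$ if $\kappa=\infty$.
Let $\sigma$ be the largest real part of a root $z\ne1$ of
\begin{equation}\label{char}
\prod_{j=1}^k\frac{z+jh}{1+jh}=1,
\end{equation}
and put $\beta=1-\sigma$. Thus $\beta=1-\cos(2\pi/k)$ when $\kappa=\infty$.

\begin{Thm}\label{main}
Assume (R). Let $\delta_n$ be either $\|\hat C_n-C\|_\infty$ or
$\inf_{c>0}\|\hat S_n(c\,\cdot)-S\|_\infty$.
\begin{enumerate}
\item[(i)] If $\beta>1/2$, then $\delta_n=O_P(n^{-1/2})$. This is always the case
for $d\le6$, and for $d=7$ if $\kappa<\infty$.
\item[(ii)] If $\beta\le1/2$, then $\delta_n=O_P(n^{-\gamma})$ for every
$\gamma<\beta$.
\item[(iii)] If $\beta<1/2$, then $\liminf_n\P(\delta_n\ge n^{-\gamma})>0$ for every
$\gamma>\beta$. If also $\kappa=\infty$, this probability tends to $1$.
\end{enumerate}
In particular, if $\kappa=\infty$ and $d\ge8$, then
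\[
\frac{\log\delta_n}{\log n}\to-\Big(1-\cos\frac{2\pi}{d-1}\Big)
\qquad\text{in probability.}
\]
\end{Thm}

The same exponent measures how stably $K$ determines $C$.

\begin{Thm}\label{holder}
Assume (R). For every $0<\gamma<\min(\beta,1)$ there is a constant $M$ such that
\[
\|\tilde C-C\|_\infty\le M\|\tilde K-K\|_\infty^{\gamma}
\]
for every $d$-dimensional Archimedean copula $\tilde C$, with Kendall distribution
$\tilde K$. If $\beta<1$, no such inequality holds with $\gamma>\beta$.
\end{Thm}

For smooth $S$, condition (R) can be read off from
\[
K(S(x))=\sum_{i=0}^k\frac{x^i|S^{(i)}(x)|}{i!},\qquad
K'(S(x))=\frac{x^k|S^{(k+1)}(x)|}{k!\,|S'(x)|}.
\]
It holds with $\kappa=\infty$ for the independence copula and for the Gumbel, Joe,
Frank and Ali--Mikhail--Haq copulas with completely monotone generators. For all of
them $\beta$ is about $0.38$ when $d=8$, $0.23$ when $d=10$, and $0.054$ when
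$d=20$. For the Clayton copula, $S(x)=(1+x)^{-1/\theta}$ with $\theta>0$, condition
(R) holds with $h=\theta$. At $\theta=1$, equation \eqref{char} becomes
$(z+1)\cdots(z+d-1)=d!$. This is the characteristic equation of $d$-ary search
trees, for which $\sigma<1/2$ if $d\le26$ and $\sigma>1/2$ if $d\ge27$
\cite{CH,CP}. At this copula the estimator is therefore root-$n$ consistent up to
dimension $26$ and in no higher dimension.

The loss is caused by the estimator. In all these families, Theorem~\ref{main}(i)
shows that $S$ is estimated at rate $n^{-1/2}$ if all but three coordinates are
discarded, although the fitted density is then only guaranteed to be $2$-monotone.
We do not determine limit distributions or factors of order $n^{o(1)}$. In
particular, for $d=7$ and $\kappa=\infty$ we obtain only the upper bound (ii).

The reason for the loss is that \eqref{rec} starts in the extreme tail, where $K_n$
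has a relative error of order one. On the way from level $1/n$ to level $1$, this
error is damped only by a factor of about $n^{-\beta}$. The comparison of a second
eigenvalue with half of the first is familiar from P\'olya urns \cite{AK,Jan},
although the proof below uses no urn process.

\section{Proof}

The true distribution $G$ is fixed. We let $\tilde G$ be an arbitrary mixing
distribution on $(0,\infty)$ and mark its associated objects with a tilde. The same
symbols without a tilde refer to $G$. Put
\[
g=\tilde K/K-1\quad\text{on }(0,1].
\]
The positive constants $M$ and $c$ may change from line to line. They may depend on
$k$, $G$ and the exponents under consideration, but not on $\tilde G$ or on the
parameters $n,m,L,w_0$ below.

Our first lemma turns the inversion of $\tilde K$ into a differential equation. For
$x=e^{-t}$ and $0\le j\le k$ let
\[
\tilde u_j(t)=\sum_{i=0}^j\binom ki\int_{[x,\infty)}
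\Big(\frac xr\Big)^i\Big(1-\frac xr\Big)^{k-i}d\tilde G(r),
\qquad \tilde u(t)=\tilde u_0(t)=\tilde S(e^{-t}).
\]

\begin{Lem}\label{ode}
The functions $\tilde u_0,\dots,\tilde u_{k-1}$ are locally Lipschitz, vanish where
$\tilde u$ does, and satisfy
\begin{equation}\label{casc}
\tilde u_{j-1}'=j(\tilde u_j-\tilde u_{j-1})\quad\text{a.e.},\qquad 1\le j\le k .
\end{equation}
Where $\tilde u>0$ we have $\tilde u_k=\tilde K(\tilde u)\ge\tilde u$ and
$0<\tilde u'\le k\,\tilde u^{1-1/k}\tilde u_k^{1/k}$.
\end{Lem}

\begin{proof}
Let $F_j(q)=\P(\mathrm{Bin}(k,q)\le j)$. Then $-qF_{j-1}'=j(F_j-F_{j-1})$ and
$F_{j-1}(1)=0$ for $1\le j\le k$. Substituting $q=e^{-t}/r$ and integrating gives
the first sentence. If $\tilde S(x)>0$, then $\tilde S(r)\le\tilde S(x)$ exactly
when $r\ge x$, so $\tilde K(\tilde u)=\tilde G[x,\infty)=\tilde u_k$. Finally,
$\tilde u'=k\int(x/r)(1-x/r)_+^{k-1}d\tilde G(r)$, and H\"older's inequality gives
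the last bound.
\end{proof}

Near $w=0$ the system will be governed by the matrix $A$ that acts on
$v=(v_0,\dots,v_{k-1})$ by
\[
(Av)_{j-1}=(1+jh)v_j-jh\,v_{j-1},\qquad 1\le j\le k,
\]
where $v_k$ is read as $v_0$. The matrix $A-I$ generates an irreducible Markov
chain. Hence, as $s\to\infty$,
\begin{equation}\label{perron}
e^{s(A-I)}\ \text{tends to a matrix with identical, strictly positive rows.}
\end{equation}

\begin{Lem}\label{roots}
The roots of \eqref{char} are simple. They are the eigenvalues of $A$, with
eigenvectors $e_z$ given by $e_{z,j}=\prod_{i=1}^j(z+ih)/(1+ih)$. Moreover
$\beta>0$, and $\beta>1/2$ if $k\le5$ or if $k=6$ and $h>0$.
\end{Lem}

\begin{proof}
Simplicity is clear for $h=0$. For $h>0$ all critical points of the polynomial in
\eqref{char} lie in $[-kh,-h]$. There
$\prod_j|z+jh|\le k!\,h^k<\prod_j(1+jh)$, so none of them is a root of
\eqref{char}. The eigenvectors are checked by substitution. If $\re z\ge1$ and
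$z\ne1$, every factor in \eqref{char} has modulus greater than $1$. Thus $\beta>0$.

Let $z\ne1$ be a root with $\re z>0$. It is not real, and we may take it in the
upper half-plane. The angles $\vartheta_j=\arg(z+jh)$ lie in $(0,\pi/2)$ and add up
to at least $2\pi$. So $k\ge5$, and concavity of $\log\cos$ gives
\[
\cos^k(2\pi/k)\ge\prod_j\cos\vartheta_j=\prod_j\frac{\re z+jh}{1+jh}\ge(\re z)^k .
\]
The last inequality is strict if $h>0$. The remaining claims follow.
\end{proof}

Next we normalize \eqref{casc}. Put $p_j(z)=\prod_{i=1}^j(1+z/i)$. For small $w$
define $a(w)>0$ by $p_k(a(w))=K(w)/w$, and set
\[
H(w)=\frac1{a(w)},\qquad \chi_j(w)=\frac{d\log p_j(a(w))}{d\log w}.
\]
These functions depend only on the true $K$. Since
$d\log p_k(a)/d\log a\ge a/(1+a)$, condition (R) gives
\begin{equation}\label{slow}
H(w)\to h,\qquad wa'(w)/a(w)\to0,\qquad \chi_j(w)\to0\qquad(w\downarrow0).
\end{equation}
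While $\tilde u$ is small and positive, let $v_j=\tilde u_j/p_j(a(\tilde u))$,
change time by $ds=a(\tilde u)\,dt$, and put $\tilde\rho=d\log\tilde u/ds$. Then
$v_0=\tilde u$, $v_k=(1+g)v_0$ and
\begin{equation}\label{veq}
\frac{dv_{j-1}}{ds}=(1+jH)v_j-jHv_{j-1}-\chi_{j-1}\tilde\rho\,v_{j-1},
\qquad1\le j\le k,
\end{equation}
with $g,H,\chi_j$ evaluated at $\tilde u$.

Let $\tilde Z_j(w)$ be the value of $v_j/v_0$ when $\tilde u=w$, and let
$\tilde Z=(\tilde Z_1,\dots,\tilde Z_{k-1})$. This function does not depend on the
scale of $\tilde G$. We have $\tilde Z_k=1+g$ and $\tilde\rho=(1+H)\tilde Z_1-H$.
In the variable $\ell=\log w$,
\begin{equation}\label{zeq}
\frac{d\tilde Z_j}{d\ell}
=\frac{(1+(j+1)H)\tilde Z_{j+1}-(j+1)H\tilde Z_j}{(1+H)\tilde Z_1-H}
-(1+\chi_j)\tilde Z_j,\qquad 1\le j<k .
\end{equation}
The next lemma says that $\tilde Z$ approaches $\one=(1,\dots,1)$ whatever happened
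at lower levels.

\begin{Lem}\label{enter}
For every $\delta>0$ there are $\eta,\bar w>0$ and $\Lambda>1$ with the following
property. If $w\le\bar w$ and $|g|\le\eta$ on $[w/\Lambda,w]$, then
$\max_{j<k}|\tilde Z_j(w)-1|\le\delta$.
\end{Lem}

\begin{proof}
At small levels where $|g|\le1$, Lemma~\ref{ode} gives
$0<\tilde\rho\le k(2p_k(a))^{1/k}/a\le M_0$ for a constant $M_0$. So \eqref{veq}
has the form $dv/ds=(A+E(s))v$, where $\|E\|$ is uniformly as small as we wish if
$\eta$ and $\bar w$ are small.

By \eqref{perron} there is $s_0$ such that, for every nonzero $v\ge0$, all ratios
of coordinates of $e^{s_0A}v$ are within $\delta/2$ of $1$. By Gronwall's
inequality, the perturbed flow over a time $s_0$ has the same property with
$\delta$ in place of $\delta/2$, once $\|E\|$ is small enough. Take
$\Lambda=e^{M_0s_0}$. The passage from $w/\Lambda$ to $w$ takes $s$-time at least
$s_0$, and we apply this property to its last $s_0$ units.
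\end{proof}

Taking $\tilde G=G$, we see that $Z(w)\to\one$ and $\rho\to1$ as $w\downarrow0$.
Since $dt/d\ell=H/\rho$, it follows that
\begin{equation}\label{rv}
S^{-1}(yw)/S^{-1}(w)\to y^{-h}\qquad(w\downarrow0,\ y>0).
\end{equation}

Let $B$ be the Jacobian in $\tilde Z$ of the right side of \eqref{zeq} at
$\tilde Z=\one$, $g=0$, $H=h$, $\chi=0$. With the convention $\zeta_0=0$, it is
given by $(B\zeta)_j=(A\zeta)_j-(A\zeta)_0-\zeta_j$. Hence the vectors
$\bar e_z=(e_{z,j}-1)_{j=1}^{k-1}$, for the roots $z\ne1$, form a basis of
eigenvectors of $B$ with eigenvalues $z-1$. For $\zeta=\sum c_z\bar e_z$ put
\[
|\zeta|_+=\sum_{\re z=\sigma}|c_z|,\quad |\zeta|_-=\sum_{\re z<\sigma}|c_z|,\quad
|\zeta|=|\zeta|_++|\zeta|_-,\quad \Phi(\zeta)=|\zeta|_+-|\zeta|_- .
\]
Let $\beta_2=\min\{1-\re z:\re z<\sigma\}\in(\beta,\infty]$. We now bound the decay
of
\[
\xi=\tilde Z-Z
\]
from both sides. The lower bound is the usual invariant cone argument of hyperbolic
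dynamics.

\begin{Lem}\label{decay}
Let $\gamma\in(0,\beta)\cup(\beta,\beta_2)$. There are $\eta>0$, $\bar w\in(0,1)$
and $\Lambda>1$ such that $|wa'/a|\le\gamma/2$ and $\rho\in[1/2,2]$ on
$(0,\bar w]$, and the following holds. If $w_0<\bar w$ and $|g|\le\eta$ on
$[w_0/\Lambda,\bar w]$, then on $[w_0,\bar w]$ we have $|\xi|\le1$,
$\tilde\rho\in[1/2,2]$ and
\begin{align}
w^\gamma|\xi(w)|&\le w_0^\gamma+M\int_{w_0}^w|g(y)|y^{\gamma-1}dy
&&\text{if }\gamma<\beta,\label{up}\\
w^\gamma\Phi(\xi(w))&\ge w_0^\gamma\Phi(\xi(w_0))-M\int_{w_0}^w|g(y)|y^{\gamma-1}dy
&&\text{if }\gamma>\beta.\label{low}
\end{align}
\end{Lem}

\begin{proof}
Fix $0<\delta<\min(|\gamma-\beta|,\beta_2-\gamma)$. By Lemma~\ref{enter} we can
keep both $\tilde Z$ and $Z$ in any prescribed ball around $\one$ on
$[w_0,\bar w]$. They solve \eqref{zeq} with the same $H$ and $\chi_j$. By
\eqref{slow} and the mean value theorem, we can therefore arrange that
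\[
|d\xi/d\ell-B\xi|\le\delta|\xi|+M|g| .
\]
In the eigenbasis of $B$ this gives, almost everywhere,
\begin{align*}
d|\xi|/d\ell&\le-(\beta-\delta)|\xi|+M|g|,\\
d\Phi(\xi)/d\ell&\ge-(\beta+\delta)|\xi|_++(\beta_2-\delta)|\xi|_--M|g|,
\end{align*}
where the term with $|\xi|_-$ is absent if $\beta_2=\infty$. For $\gamma<\beta$ the
first right side is at most $-\gamma|\xi|+M|g|$. For $\gamma>\beta$ the second is
at least $-\gamma\Phi(\xi)-M|g|$. Multiply by $e^{\gamma\ell}$ and integrate.
\end{proof}

The next two lemmas relate $\xi$ to the errors in $S$ and $C$. In both, we rescale
$G$ and $\tilde G$ so that $S(1)=\tilde S(1)=\bar w$, and we put
\[
\Delta=\sup_{[\bar w,1]}|\tilde K-K|,\qquad D_j=\tilde u_j-u_j .
\]
Then $D_0(0)=0$ and $D_j(0)=\bar w\,p_j(a(\bar w))\,\xi_j(\bar w)$ for $1\le j<k$.
For $t\ge0$,
\begin{equation}\label{diff}
D_{j-1}'=j(D_j-D_{j-1}),\qquad |D_k|\le|K(\tilde u)-K(u)|+\Delta\le M|D_0|+\Delta .
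\end{equation}
Copulas are $1$-Lipschitz in each variable, and
$\tilde C(\tilde S(x_1),\dots,\tilde S(x_d))=\tilde S(\sum x_i)$. Hence, under any
scaling,
\begin{equation}\label{CS}
\|\tilde C-C\|_\infty\le(d+1)\|\tilde S-S\|_\infty .
\end{equation}

\begin{Lem}\label{upper}
Let $0<\gamma<\min(\beta,1)$, and take $\eta,\bar w,\Lambda$ from
Lemma~\ref{decay}. Suppose that $w_0<\bar w$ and
\[
\sup_{[w_0/\Lambda,\bar w]}|g|\le\eta,\qquad
\int_{w_0}^{\bar w}|g(y)|y^{\gamma-1}dy\le w_0^\gamma,\qquad \Delta\le w_0^\gamma .
\]
Then $\|\tilde S-S\|_\infty\le Mw_0^\gamma$.
\end{Lem}

\begin{proof}
We may assume that $w_0$ is small. By \eqref{up}, $|\xi(w)|\le M(w_0/w)^\gamma$ on
$[w_0,\bar w]$.

Consider first $t\le0$. Let $t(w)$ and $\tilde t(w)$ be the times at which $u$ and
$\tilde u$ reach $w$. Both vanish at $\bar w$, and their derivatives in $\ell$ are
$1/(a\rho)$ and $1/(a\tilde\rho)$. Since $a(w)/a(y)\le(y/w)^{\gamma/2}$ for
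$w\le y\le\bar w$,
\[
|\tilde t(w)-t(w)|\le M\int_w^{\bar w}\frac{|\xi(y)|}{y\,a(y)}dy
\le\frac{M}{a(w)}\Big(\frac{w_0}w\Big)^\gamma .
\]
As long as $t\le0$ and $u\in[w/2,2w]$, the function $\log u$ moves at speed at most
$4a(w)$. So there is a constant $M_1\ge1$ such that
\[
|u(\tilde t(w))-w|\le Mw(w_0/w)^\gamma\le Mw_0^\gamma,
\qquad M_1w_0\le w\le\bar w .
\]
Before time $\tilde t(M_1w_0)$, both $u$ and $\tilde u$ are at most $Mw_0$ by
monotonicity. Thus $|D_0|\le Mw_0^\gamma$ for $t\le0$.

For $t\ge0$, choose $w'\in(\bar w,1)$ and $\lambda<1$ with $K'\le\lambda$ on
$[w',1]$, and choose $t_1$ with $u(t_1)>w'$. By \eqref{diff} and Gronwall's
inequality, $\max_{j<k}|D_j|\le Mw_0^\gamma$ on $[0,t_1]$. In particular
$\tilde u(t_1)>w'$. Let $D_j^*=\sup_{t\ge t_1}|D_j|\le1$. Then \eqref{diff} gives
\[
D_{j-1}^*\le\max(|D_{j-1}(t_1)|,D_j^*),\qquad D_k^*\le\lambda D_0^*+\Delta .
\]
Hence $D_0^*\le Mw_0^\gamma$.
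\end{proof}

The converse estimate uses the stability of Cauchy's functional equation on an
interval, which goes back to \cite{Skof}. We include the short argument.

\begin{Lem}\label{converse}
For every $\tilde G$ we have $|\xi(\bar w)|\le M(\|\tilde C-C\|_\infty+\Delta)$.
\end{Lem}

\begin{proof}
Put $\Gamma=\|\tilde C-C\|_\infty$. Since $|D_j|\le1$, we may assume that
$\Gamma\le\bar w/2$. The map $T=S^{-1}\circ\tilde S$ is continuous on $[0,1]$ and
fixes $0$ and $1$. For $x+y\le1$, evaluating both copulas at
$(\tilde S(x),\tilde S(y),1,\dots,1)$ gives
\[
|S(T(x+y))-S(T(x)+T(y))|\le\Gamma .
\]
Both values lie in $[\bar w/2,1]$, where $S^{-1}$ is Lipschitz. So $q(x)=T(x)-x$
satisfies $|q(x+y)-q(x)-q(y)|\le\epsilon$ with $\epsilon=M\Gamma$.

Let $q^*=\max|q|$. Since $|q(x)+q(1-x)|\le\epsilon$, some $x\le1/2$ has
$|q(x)|\ge q^*-\epsilon$. Then $q^*\ge|q(2x)|\ge2q^*-3\epsilon$, so
$q^*\le3\epsilon$. Convexity gives $|S(y)-S(x)|\le|y-x|/x$. Hence
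$|D_0|\le M\Gamma$ and $|D_k|\le M\Gamma+\Delta$ for $t\in[0,1]$.

By \eqref{diff}, $D_j=p_j(d/dt)D_0$. On $[0,1]$, the function $D_0$ is thus within
$M\sup_{[0,1]}|D_k|$ of the solution of $p_k(d/dt)D=0$ with the same initial data.
On this $k$-dimensional solution space, the supremum norm over $[0,1]$ is
equivalent to the norm of the initial data. Therefore
$\max_{j<k}|D_j(0)|\le M(\Gamma+\Delta)$.
\end{proof}

To use \eqref{low} we must know that the start of the recursion excites the slowest
mode. We call $\psi$ a \emph{starting profile} in either of two cases:
\begin{itemize}
\item $\beta<1$ and $\psi(y)=y+b$ for a constant $0<b\le1$;
\item $h=0$, $k\ge7$ and $\psi(y)=\lfloor y\rfloor+1$.
\end{itemize}
In both cases $\sigma>0$.

\begin{Lem}\label{layer}
For each starting profile $\psi$ there are $c_0,L_0>0$ with the following property.
Suppose that $\varepsilon_n\to0$, that each $\tilde G_n$ has bounded support, and
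that
\begin{equation}\label{profile}
\psi_n(y):=\tilde K_n(y\varepsilon_n)/K(\varepsilon_n)\to\psi(y)
\qquad\text{for every rational }y\ge0 .
\end{equation}
Then $\liminf_n\Phi(\xi_n(L\varepsilon_n))\ge c_0L^{-\beta}$ for every $L\ge L_0$.
\end{Lem}

\begin{proof}
We freeze the normalization at $a_n=a(\varepsilon_n)$. Put
$v^n_j=\tilde u_j/(\varepsilon_np_j(a_n))$ and $s=a_n(t-t_n)$, where $e^{-t_n}$ is
the right endpoint of the support of $\tilde G_n$. Then $v^n_j(0)=0$ for $j<k$, and
for $s>0$
\[
\frac{dv^n_{j-1}}{ds}=\Big(1+\frac j{a_n}\Big)v^n_j-\frac j{a_n}v^n_{j-1},
\qquad v^n_k=\psi_n(v^n_0).
\]
Stop these functions at the time $s_n$ when $v_0^n=L$. The functions $v_k^n$ are
then monotone and uniformly bounded. By the theorems of Helly and
Arzel\`a--Ascoli, every subsequence has a further subsequence along which
$s_n\to s_*\in[0,\infty]$, $v_k^n\to v_k$ pointwise, and $v_j^n\to v_j$ locally
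uniformly for $j<k$. It suffices to prove the bound along such a subsequence.

Put $\varphi=v_k-v_0$ on $(0,s_*)$. By monotonicity, $v_k$ lies between
$\psi(v_0-)$ and $\psi(v_0+)$, where $\psi(0-)$ means $\psi(0)$. For the first
profile this gives $\varphi=b$. For the second it gives $0\le\varphi\le1$, and
$v_k=1$ as long as $v_0<1$. In the second case, therefore, $v_0=s^k/k!$ up to time
$\tau=(k!)^{1/k}$, and
\begin{equation}\label{saw}
0\le1-\varphi(s)\le\min\{1,(s/\tau)^k\}\le(s/\tau)^2 .
\end{equation}

The vector $v=(v_0,\dots,v_{k-1})$ solves $v'=Av+\varphi\,\omega$, $v(0)=0$, where
$\omega=(0,\dots,0,1+kh)$. Write $\omega=\sum_z\mu_ze_z$. The vectors
$\omega,A\omega,\dots,A^{k-1}\omega$ form a triangular basis, so every $\mu_z$ is
nonzero. By \eqref{perron}, $\mu_1>0$. We have
\[
v(s)=\sum_z\mu_ze^{zs}I_z(s)\,e_z,\qquad I_z(s)=\int_0^se^{-zr}\varphi(r)\,dr .
\]
The estimates that follow are uniform in $L$ and in the subsequence.

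For $s\ge1$ we have $c\le I_1(s)\le1$. The terms with $\re z=\sigma$ are
$O(e^{\sigma s})$, and those with $\re z<\sigma$ are $o(e^{\sigma s})$. Hence
$v_0(s)\le Me^s$ for all $s<s_*$, and $v_0(s)\ge ce^s$ for large $s<s_*$. Since
$v_0\le L$, it follows that $s_*<\infty$ and $v_0(s_*)=L$, and that
$cL\le e^{s_*}\le ML$ for large $L$.

We claim that $|I_z(s)|\ge c$ for large $s$ when $\re z=\sigma$. For the first
profile, $I_z(s)=b(1-e^{-zs})/z$. For the second, $|z|=1$,
$\sigma\ge\cos(2\pi/7)>0.62$ and $\tau\ge5040^{1/7}>3$. So \eqref{saw} gives
\[
\Big|I_z(s)-\frac{1-e^{-zs}}z\Big|
\le\int_0^\infty e^{-\sigma r}\frac{r^2}{\tau^2}dr
=\frac2{\sigma^3\tau^2}<0.94 .
\]
This proves the claim.

Finally, $a(L\varepsilon_n)/a_n\to1$ and $Z(L\varepsilon_n)\to\one$. Therefore
\[
\xi_n(L\varepsilon_n)\to\Big(\frac{v_j(s_*)-v_0(s_*)}L\Big)_{j=1}^{k-1}
=\frac1L\sum_{z\ne1}\mu_ze^{zs_*}I_z(s_*)\,\bar e_z .
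\]
For large $L$, the value of $\Phi$ at this vector is at least
$ce^{\sigma s_*}/L\ge c_0L^{-\beta}$.
\end{proof}

We now combine these estimates for a sequence of possibly random mixing
distributions $\tilde G_n$. Let $\varepsilon_n\to0$ be positive numbers and let
$0<\nu<1$. We say that $\tilde K_n$ has \emph{type} $(\varepsilon_n,\nu)$ if
\[
\E|g_n(w)|\le M(\varepsilon_n/w)^\nu\qquad\text{for }2\varepsilon_n\le w\le1,
\]
and $\sup_{[w,1]}|\tilde K_n-K|=O_P(\varepsilon_n^\nu)$ for each fixed $w>0$. This
property is preserved when $\nu$ is decreased.

\begin{Lem}\label{random}
Let $\tilde K_n$ have type $(\varepsilon_n,\nu)$.
\begin{enumerate}
\item[(a)] If $\nu<\beta$, then
$\inf_{c>0}\|\tilde S_n(c\,\cdot)-S\|_\infty=O_P(\varepsilon_n^\nu)$.
\item[(b)] Suppose that $\nu>\beta$, that each $\tilde G_n$ has bounded support, and
that \eqref{profile} holds in probability for a starting profile. Then
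$\P(\|\tilde C_n-C\|_\infty\ge\varepsilon_n^{\gamma})\to1$ for every $\gamma>\beta$.
\end{enumerate}
\end{Lem}

\begin{proof}
We first show that for $0<\eta<1$ and $w\ge2\varepsilon_n$,
\begin{equation}\label{grid}
\P\Big(\sup_{[w,1]}|g_n|>\eta\Big)\le M_\eta(\varepsilon_n/w)^\nu .
\end{equation}
Since $wK'/K$ is bounded, $K(\lambda y)/K(y)\le\lambda^M$ for $\lambda>1$. Choose
$\lambda$ close to $1$, depending on $\eta$. By monotonicity, if $|g_n|\le\eta/3$
at all the points $\lambda^iw\le1$, $i\ge0$, then $|g_n|\le\eta$ on $[w,1]$.
Markov's inequality, summed over $i$, gives \eqref{grid}.

(a) Take $\nu<\gamma<\min(\beta,1)$ and define $w_0$ by
$w_0^\gamma=L\varepsilon_n^\nu$. Then $w_0/\varepsilon_n\to\infty$, so the first
hypothesis of Lemma~\ref{upper} holds with probability tending to $1$. The integral
in the second hypothesis has mean at most $M\varepsilon_n^\nu$, and
$\Delta=O_P(\varepsilon_n^\nu)$. For large $L$, all three hypotheses thus hold with
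limiting probability arbitrarily close to $1$.

(b) Take $\beta<\gamma'<\min(\gamma,\nu,\beta_2)$. Apply Lemma~\ref{decay} with
exponent $\gamma'$ and $w_0=L\varepsilon_n$, where $L\ge\max(L_0,2\Lambda)$. By
\eqref{grid}, its hypothesis fails with probability at most $ML^{-\nu}$.
Lemma~\ref{layer}, applied along almost surely convergent subsequences, shows that
$\Phi(\xi_n(w_0))\ge c_0L^{-\beta}/2$ with probability tending to $1$. The integral
term in \eqref{low} has mean at most $ML^{-\nu}w_0^{\gamma'}$. Consequently
\[
\bar w^{\gamma'}|\xi_n(\bar w)|\ge\tfrac14c_0L^{-\beta}(L\varepsilon_n)^{\gamma'}
\]
with probability at least $1-ML^{\beta-\nu}-o(1)$. Both $\Delta$ and
$\varepsilon_n^\gamma$ are $o_P(\varepsilon_n^{\gamma'})$. So Lemma~\ref{converse}
gives
\[
\liminf_n\P(\|\tilde C_n-C\|_\infty\ge\varepsilon_n^\gamma)\ge1-ML^{\beta-\nu}.
\]
Let $L\to\infty$.
\end{proof}

The last two lemmas concern the empirical Kendall distribution. We represent the
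sample through $X_i=R_i\Theta_i$. Then $N_i=\#\{l:X_l>X_i\}$, and $R_i=S^{-1}(V_i)$
where $V_i\sim K$ is independent of $\Theta_i$. Condition (R) implies
\begin{equation}\label{potter}
K'(q)\le M\,\frac{K(w)}w\max\Big(\frac qw,\frac wq\Big)^{1/2},
\qquad q,w\in(0,1],
\end{equation}
and $wK'(yw)/K(w)\to1$ as $w\downarrow0$ for each $y>0$.

\begin{Lem}\label{moment}
For $1/n\le w\le1$ we have $\E|K_n(w)-K(w)|\le MK(w)(nw)^{-1/2}$. Moreover, $K_n$
has type $(1/(n+1),1/2)$.
\end{Lem}

\begin{proof}
Let $K_n^*$ be the empirical distribution function of the $V_i$. It satisfies the
stated bound, because its variance is at most $K(w)/n$ and $K(w)\ge w$.

Given $V_1=q$, the count $N_1$ is $\mathrm{Bin}(n-1,q)$. So the conditional fourth
moment of $W_1-q$ is at most $M(q^2/n^2+q/n^3)$. If exactly one of $W_1,V_1$ is at
most $w$, then $|W_1-V_1|\ge|V_1-w|$. Hence
\[
\E|K_n(w)-K_n^*(w)|\le\int_0^1\min\Big\{1,\frac{M(q^2/n^2+q/n^3)}{(q-w)^4}\Big\}dK(q).
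\]
On $[w/2,2w]$ the numerator is at most $M(w/n)^2$ and $K'\le MK(w)/w$. This range
contributes at most $MK(w)(nw)^{-1/2}$. The range $q<w/2$ contributes at most
$MK(w)(nw)^{-2}$. So does the range $q>2w$, by \eqref{potter}, because the
integrand there is at most $M(nq)^{-2}$. This proves the first claim.

The empirical distribution function of a sample in fixed dimension has uniform
error $O_P(n^{-1/2})$ \cite{Kie}. Thus $\max_i|W_i-V_i|$ and $\|K_n^*-K\|_\infty$
are $O_P(n^{-1/2})$. Since $K$ is Lipschitz away from $0$, we get
$\sup_{[w,1]}|K_n-K|=O_P(n^{-1/2})$ for fixed $w>0$.
\end{proof}

When $\kappa=\infty$, the discreteness of the counts $N_i$ produces a starting
profile by itself. For the independence copula and $y=0$, the following statement is
the known law of large numbers for the number of minimal points of a sample; see
\cite{BDHT}.

\begin{Lem}\label{stair}
Let $\kappa=\infty$ and $\varepsilon_n=1/(n+1)$. Then
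$K_n(y\varepsilon_n)/K(\varepsilon_n)\to\lfloor y\rfloor+1$ in probability for every
$y\ge0$.
\end{Lem}

\begin{proof}
It suffices to show that $\#\{i:N_i=j\}/(nK(1/n))\to1$ in probability for each
$j\ge0$. Since $nK(1/n)\to\infty$, this follows from Chebyshev's inequality once we
know that
\begin{equation}\label{two}
\P(N_1=j)\sim K(1/n),\qquad \P(N_1=N_2=j)\sim K(1/n)^2 .
\end{equation}

Condition on $V_i=y_i/n$ and $\Theta_i=\theta_i$ for $i=1,2$, with
$\theta_1\ne\theta_2$. Put $x_n=S^{-1}(1/n)$. By \eqref{rv} with $h=0$, we have
$X_i/x_n\to\theta_i$. So for large $n$ the points $X_1,X_2$ are incomparable, and
their coordinatewise maximum has coordinate sum at least $(1+\delta)x_n$ for some
$\delta>0$. By \eqref{rv} again, $nS((1+\delta)x_n)\to0$. A further observation
thus exceeds both points with probability $o(1/n)$. It follows that $(N_1,N_2)$
converges in law to a pair of independent Poisson variables with means $y_1,y_2$.

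The conditional probability of $N_1=N_2=j$ is at most
\[
\min_i\P(\mathrm{Bin}(n-2,y_i/n)\le j)\le2^je^{-c(y_1+y_2)} .
\]
The density of $nV_i$, divided by $K(1/n)$, tends to $1$ and is at most
$M\max(y,1/y)^{1/2}$ by \eqref{potter}. Since $\int_0^\infty e^{-y}y^j\,dy/j!=1$,
dominated convergence gives the second relation in \eqref{two}. The first follows in
the same way, with one point in place of two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By \eqref{CS}, it suffices to prove the upper bounds for $\hat S_n$ and the lower
bounds for $\hat C_n$. Parts (i) and (ii) follow from Lemmas~\ref{roots},
\ref{random}(a) and \ref{moment}. If $\kappa=\infty$, then $\beta<1/2$ means
$k\ge7$, and (iii) follows from Lemmas~\ref{random}(b), \ref{moment} and
\ref{stair}.

It remains to prove (iii) for $\kappa<\infty$. In this case $K'$ is bounded and
tends to $\kappa$ at $0$. Let $\gamma>\beta$ and
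$\mathcal A_n=\{\|\hat C_n-C\|_\infty\ge n^{-\gamma}\}$. Suppose that
$\P(\mathcal A_n)\to0$ along a subsequence, to which we restrict $n$. We obtain a
contradiction by planting minimal points in the sample.

\emph{The planted sample.} Fix $m\ge2$ and put $x_n=S^{-1}(1/(mn))$. By dominated
convergence we can choose $\delta'>0$ so that
\begin{equation}\label{choice}
\kappa\int_0^\infty\P(\mathrm{Poisson}(y)\le m^2)\,
\P\big(\Theta^{(1)}\le2\delta'(my)^h\big)\,dy<\frac1m,
\end{equation}
where $\Theta^{(1)}$ is the first coordinate of $\Theta$. Choose disjoint closed
subsets $J_1,\dots,J_m$ of the simplex, of positive measure, on which the first
coordinate is at most $\delta'$. Let $\mathcal B_l$ be the set of values of $X$ for
which
\[
\Theta\in J_l,\qquad \frac{1-\delta}{mn}\le V\le\frac1{mn}.
\]
By \eqref{rv}, we can fix $\delta>0$ so small that, for large $n$, points from
different $\mathcal B_l$ are incomparable and all have first coordinate at most
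$2\delta'x_n$. Each $n\P(X\in\mathcal B_l)$ has a positive limit.

Let $\mathbb Q_{n,m}$ be the law of $n$ independent points, of which the $l$th is
conditioned on $\mathcal B_l$ for $l\le m$, while the other $n-m$ have the law of
$X$. Call the latter points ordinary, and let $N_i^\circ$ be their counts computed
among ordinary points only. Let $\mathcal G$ be the event that
\begin{itemize}
\item no ordinary point has $R_i\ge x_n$, and
\item no ordinary point with $N_i^\circ\le m^2$ has first coordinate at most
$2\delta'x_n$.
\end{itemize}
The expected number of points violating the first condition is at most
$nK(1/(mn))\le M/m$. By \eqref{rv} and dominated convergence, the expected number
violating the second tends to the left side of \eqref{choice}. So
$\mathbb Q_{n,m}(\mathcal G^c)\le M/m$ for large $n$.

On $\mathcal G$ each $\mathcal B_l$ contains exactly one point. Since
$\mathcal A_n$ is invariant under permutations of the sample,
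\[
\P(\mathcal A_n)\ge\frac{n!}{(n-m)!}\prod_{l=1}^m\P(X\in\mathcal B_l)\cdot
\mathbb Q_{n,m}(\mathcal A_n\cap\mathcal G).
\]
Thus $\mathbb Q_{n,m}(\mathcal A_n\cap\mathcal G)\to0$ for each fixed $m$. We can
therefore let $m=m_n\to\infty$ so slowly that $m_n\le\log n$ and
\begin{equation}\label{diag}
\mathbb Q_{n,m_n}(\mathcal G)\to1,\qquad \mathbb Q_{n,m_n}(\mathcal A_n)\to0 .
\end{equation}

\emph{Its Kendall distribution.} Work under $\mathbb Q_{n,m_n}$ and put
$\varepsilon_n=m/n$. Ordinary points satisfy $N_i^\circ\le N_i\le N_i^\circ+m$, so
\begin{equation}\label{sand}
\#\{i:N_i^\circ\le(n+1)w-m\}\le nK_n(w)\le m+\#\{i:N_i^\circ\le(n+1)w\}.
\end{equation}
Apply Lemma~\ref{moment} to the ordinary points. As $K$ is Lipschitz, we get
\[
\E|K_n(w)-K(w)|\le M\big((w/n)^{1/2}+\varepsilon_n\big),
\qquad w\ge2\varepsilon_n,
\]
and $\sup_{[w,1]}|K_n-K|=O_P(n^{-1/2})$ for fixed $w>0$. So $K_n$ has type
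$(\varepsilon_n,1/2)$.

On $\mathcal G$ the planted points have $N_i=0$, and ordinary points with
$N_i^\circ\le m^2$ have $N_i=N_i^\circ$. Hence the right inequality in \eqref{sand}
is an equality when $(n+1)w\le m^2$. By Lemma~\ref{moment},
\[
m^{-1}\#\{i:N_i^\circ\le(n+1)y\varepsilon_n\}\to\kappa y
\]
in probability for $y>0$, and by monotonicity also for $y=0$. So \eqref{profile}
holds in probability with $\psi(y)=y+1/\kappa$. Since $\varepsilon_n\ge1/n$,
Lemma~\ref{random}(b) gives $\mathbb Q_{n,m_n}(\mathcal A_n)\to1$. This contradicts
\eqref{diag}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{holder}]
Let $\varepsilon>\|\tilde K-K\|_\infty$, so that $|g(w)|\le\varepsilon/w$. Put
$w_0=L\varepsilon$ with $L=\max\{\Lambda/\eta,1/(1-\gamma)\}$. If $w_0<\bar w$, the
hypotheses of Lemma~\ref{upper} hold, and \eqref{CS} gives
$\|\tilde C-C\|_\infty\le M\varepsilon^\gamma$. Otherwise this bound is trivial.
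Letting $\varepsilon$ decrease to $\|\tilde K-K\|_\infty$ proves the first claim.

Now let $\beta<1$. Take $\varepsilon_n\to0$, put $b_n=K(\varepsilon_n)$, and define
\[
\tilde K_n=\min\{1,\ b_n+b_n^2\lfloor K/b_n^2\rfloor\}\quad\text{on }[0,1].
\]
For large $n$ this is the distribution function of a law on a finite subset of
$[0,1)$. It has an atom at $0$ and satisfies $\tilde K_n(w-)>w$ on $(0,1)$. By
\eqref{rec}, it is the Kendall distribution of a finitely supported $\tilde G_n$.

We have $0\le\tilde K_n-K\le b_n$. By (R), $\tilde K_n$ therefore has type
$(\varepsilon_n,\nu)$ for every $\nu<1$, and it satisfies \eqref{profile} with
$\psi(y)=y+1$. Lemma~\ref{random}(b) gives
$\|\tilde C_n-C\|_\infty\ge\varepsilon_n^{\beta+o(1)}$, whereas
$\|\tilde K_n-K\|_\infty\le b_n=\varepsilon_n^{1+o(1)}$. This excludes every
exponent $\gamma>\beta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AK} K.~B. Athreya and S.~Karlin (1968). Embedding of urn schemes into
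continuous time Markov branching processes and related limit theorems.
\emph{Ann. Math. Statist.} \textbf{39}, 1801--1817.

\bibitem{BDHT} Z.-D. Bai, L.~Devroye, H.-K. Hwang and T.-H. Tsai (2005). Maxima in
hypercubes. \emph{Random Structures Algorithms} \textbf{27}, 290--309.

\bibitem{BW} F.~Balabdaoui and J.~A. Wellner (2007). Estimation of a $k$-monotone
density: limit distribution theory and the spline connection.
\emph{Ann. Statist.} \textbf{35}, 2536--2564.

\bibitem{BGGR} P.~Barbe, C.~Genest, K.~Ghoudi and B.~R\'emillard (1996). On
Kendall's process. \emph{J. Multivariate Anal.} \textbf{58}, 197--229.

\bibitem{CP} B.~Chauvin and N.~Pouyanne (2004). $m$-ary search trees when $m\ge27$:
a strong asymptotics for the space requirements. \emph{Random Structures
Algorithms} \textbf{24}, 133--154.

\bibitem{CH} H.-H. Chern and H.-K. Hwang (2001). Phase changes in random $m$-ary
search trees and generalized quicksort. \emph{Random Structures Algorithms}
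\textbf{19}, 316--358.

\bibitem{Die} N.~P. Dietrich (2026). Archimedean copulas are uniquely determined by
their Kendall distribution function in dimension $d\ge4$. arXiv:2611.41064.

\bibitem{GNZ} C.~Genest, J.~Ne\v{s}lehov\'a and J.~Ziegel (2011). Inference in
multivariate Archimedean copula models. \emph{TEST} \textbf{20}, 223--256.

\bibitem{GR} C.~Genest and L.-P. Rivest (1993). Statistical inference procedures for
bivariate Archimedean copulas. \emph{J. Amer. Statist. Assoc.} \textbf{88},
1034--1043.

\bibitem{Jan} S.~Janson (2004). Functional limit theorems for multitype branching
processes and generalized P\'olya urns. \emph{Stochastic Process. Appl.}
\textbf{110}, 177--245.

\bibitem{Kie} J.~Kiefer (1961). On large deviations of the empiric d.f. of vector
chance variables and a law of the iterated logarithm. \emph{Pacific J. Math.}
\textbf{11}, 649--660.

\bibitem{MN} A.~J. McNeil and J.~Ne\v{s}lehov\'a (2009). Multivariate Archimedean
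copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions.
\emph{Ann. Statist.} \textbf{37}, 3059--3097.

\bibitem{Ser} A.~Seregin (2010). Uniqueness of the maximum likelihood estimator for
$k$-monotone densities. arXiv:1001.1782.

\bibitem{Skof} F.~Skof (1983). Sull'approssimazione delle applicazioni localmente
$\delta$-additive. \emph{Atti Accad. Sci. Torino} \textbf{117}, 377--389.

\end{thebibliography}

\end{document}
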